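# Collapse or Clustering in Normalized Invariant Attention: A Classification of Finite Transformation Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant attention compares and averages images after aligning them over a group of transformations. Its original guarantee describes one cluster shrinking to a point. We ask when several clusters can survive infinitely many layers. We study the layer with a residual connection and unit normalization, on connected undirected attention masks, and settle the question for every finite orthogonal group in dimension at least two. If the group contains a reflection or fixes three independent vectors, then on every mask all local maxima of the attention energy are consensus states, and under sufficiently small noise the tokens almost surely collapse to within any given tolerance. For every other finite group and every inverse temperature, a suitable mask with auxiliary tokens keeps any prescribed classes apart forever, on an open set of inputs, while distances within each class tend to zero. We also treat infinite images. Rigid motions and similarities of $L^2(\mathbb R^2)$ never create an energy barrier against collapse. A group of affine maps of the pixel lattice that contains the translations creates one, on some mask, exactly when it is not amenable.

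## 1 INTRODUCTION

Invariant attention [1] replaces each image by a weighted mean of aligned copies of the others. The authors of [1] prove that, under reach and temperature conditions, images that are close modulo rigid motions converge to one another. Clustering also requires that different classes stay apart. We determine which transformation groups make this possible at infinite depth, once the layer is normalized.

Without transformations the answer is known. In the normalized model of Geshkovski et al. [2], tokens in dimension at least three collapse to a single point from almost every input, on every connected mask [3, 4]. The same holds on the circle without a mask [5], although sparse masks support stable twisted states there [6]. The smallest allowed dimension, three, reappears in our answer, but what matters is the dimension of the subspace *fixed by the group*.

**Related Work.** Markdahl [7] obtains multistability on multiply connected manifolds, and more generally from locally shortest closed geodesics. Kajigaya [8] excludes stable harmonic maps from graphs into certain homogeneous spaces. Our quotients are singular, and they may be multistable while being simply connected. Other mechanisms for stable clusters use causal attention with nontrivial score and value matrices [9]. Here those matrices are the identity, and the clusters come from invariance. The kernel is the max filter of [10].

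Our collapse proof uses the conformal variations of Lawson and Simons [11], whose discrete form underlies [3, 4]. Our construction borrows the long chains of [7] and the stress matrices of rigidity theory [12]. The main new step is to construct stable configurations for *every* finite group on which the collapse argument fails.

## 2 MAIN RESULTS

**The Layer.** Let $\mathbb T$ be a group of orthogonal operators on a real Hilbert space $H$ with unit sphere $\mathbb S$. Set
$$\kappa(v,v')=\sup_{\tau\in\mathbb T}\langle v,\tau v'\rangle,\qquad d(v,v')=\inf_{\tau\in\mathbb T}\|v-\tau v'\|.$$
A *mask* is a connected simple graph on the tokens $v_1,\dots,v_n\in\mathbb S$, with $n\ge2$. Each token attends to itself and to its neighbors. Throughout, $\beta\ge0$ and $0<h<1$ are arbitrary but fixed. With $\kappa_{ij}=\kappa(v_i,v_j)$ and $\mathsf N(v)=v/\|v\|$, one layer is
$$v_j^+=\mathsf N\Big(v_j+h\sum_iW_{ij}\,\tau_{ji}v_i\Big),\qquad W_{ij}=\frac{e^{\beta\kappa_{ij}}}{Z_j},\qquad Z_j=\sum_ie^{\beta\kappa_{ij}}.\tag{2.1}$$
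The sums run over $j$ and its neighbors. The alignment $\tau_{ji}=\tau_{ij}^{-1}$ maximizes $\langle v_j,\tau v_i\rangle$, ties are broken arbitrarily, and $\tau_{jj}=I$. For infinite groups the layer is defined wherever maximizers exist.

Since $d^2=2-2\kappa$, these are the weights of [1] after rescaling $\beta$. In finite dimension, the *$\delta$-noisy iteration* follows each layer by resampling every token, independently and uniformly, from the spherical cap of radius $\delta$ around it.

**Energy and Traps.** Let $\varphi(t)=(e^{\beta t}-1)/\beta$, with $\varphi(t)=t$ when $\beta=0$, and set
$$E(v)=\sum_{\text{edges }\{i,j\}}\varphi(\kappa_{ij}).\tag{2.2}$$
The maximum $E_{\max}$ is attained exactly at *consensus*, where all $d(v_i,v_j)$ vanish. A *trap* is a path component $\Omega$ of a set $\{E>E_0\}$ with $\sup_\Omega E<E_{\max}$. A trap is open and bounded away from consensus. By Lemma A.1, the iteration never leaves it.

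Fix templates $t_1,\dots,t_K\in\mathbb S$, class sizes $n_1,\dots,n_K\ge1$ and $\varepsilon>0$. A mask *holds* these classes if it has disjoint token sets $C_k$ of sizes $n_k$, and a trap $\Omega$, such that:

1. For each $v\in\Omega$, some orthogonal $Q$ commuting with $\mathbb T$ satisfies $\|v_i-Qt_k\|<\varepsilon$ for all $k$ and $i\in C_k$.
2. Along every trajectory in $\Omega$, $d(v_i,v_j)\to0$ whenever $i,j$ belong to the same class.

Because $Q$ preserves $d$, distances between classes $k$ and $l$ stay within $2\varepsilon$ of $d(t_k,t_l)$ forever. A *reflection* is an orthogonal map whose fixed space is a hyperplane.

**Theorem 2.1 (Classification of Finite Groups)** *Let $\mathbb T\subset O(D)$ be finite, with $D\ge2$, and let $F\subset\mathbb R^D$ be its fixed subspace.*

*(a) Suppose $\mathbb T$ contains a reflection or $\dim F\ge3$. Then, on every mask, all local maxima of $E$ are consensus states and there is no trap. Given $\varepsilon>0$, for all sufficiently small $\delta>0$ and every input, the $\delta$-noisy iteration almost surely satisfies $\max_{i,j}d(v_i,v_j)<\varepsilon$ from some layer on.*

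*(b) Suppose $\mathbb T$ contains no reflection and $\dim F\le2$. Then, for all templates, class sizes and $\varepsilon>0$, some mask holds the classes. A nonempty open subset of its trap is also invariant under the $\delta$-noisy iteration for small $\delta$. If $F=\{0\}$, the mask can be chosen independently of the templates.*

For example, let $\mathbb T$ be the cyclic shifts of an $M\times M$ image with $c$ channels, where $M\ge2$. There are no reflections, and $\dim F=c$. Thus one or two channels can hold clusters, while three cannot. Restricting to images with mean zero in each channel gives $F=\{0\}$, and restores clustering for every $c$. Case (b) also includes every nontrivial finite group of rotations about an axis in $\mathbb R^3$, whose quotient is a topological sphere.

**Theorem 2.2 (Infinite Images)**

*(a) Let $\mathbb T$ be any group of similarities of the plane, such as $\mathrm{SE}(2)$, acting unitarily on $L^2(\mathbb R^2)$ by change of variables. No mask has a trap or a local maximum other than consensus.*

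*(b) Let $\mathbb T=\Gamma\ltimes\mathbb Z^2$, with $\Gamma\subset\mathrm{GL}_2(\mathbb Z)$, permute the pixels of $\ell^2(\mathbb Z^2)$. If $\Gamma$ is amenable, that is, finite or virtually infinite cyclic, the conclusion of (a) holds. Otherwise, for all nonnegative templates, class sizes and $\varepsilon>0$, some mask holds the classes, with $Q=I$.*

The authors of [1] expect their Euclidean theory to extend to affine transformations. For normalized layers on the pixel lattice, the two cases behave in opposite ways.

**Scope.** On the traps in both theorems, (2.1) equals the normalized invariant mean of [1], with the residual included in the weights (Lemma D.2). The clustering statements therefore hold for that layer too. Our masks use many auxiliary tokens, which must be initialized inside the trap, and we make no claim about typical inputs. Section F gives an example without a mask. The layer can be discontinuous at ties, and we do not prove a noise-free, almost-everywhere version of Theorem 2.1(a).

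## A PROOF FOR MONOTONICITY OF THE ENERGY

**Lemma A.1** *Let $v(s)$ be the output of (2.1) with step $s\in(0,h]$. Then*
$$E(v(s))\ge E(v)+\frac{1-s}{2s}\sum_jZ_j\|v_j(s)-v_j\|^2.\tag{A.1}$$
*In particular, each path component of $\{E>E_0\}$ is invariant.*

**Proof** Let $\mathcal W$ be the self-adjoint operator on $H^n$ with blocks $e^{\beta\kappa_{ij}}\tau_{ij}$ for equal or adjacent $i,j$. Let $Z=\mathrm{diag}(Z_j)$ and $A=Z/s+\mathcal W$. Then $A\succeq(1/s-1)Z$. The form $\langle y,Zy\rangle$ is constant on $\mathbb S^n$, and $\varphi$ is increasing and convex. So for $y\in\mathbb S^n$,
$$2\big(E(y)-E(v)\big)\ge\langle y,Ay\rangle-\langle v,Av\rangle=2\langle y-v,Av\rangle+\langle y-v,A(y-v)\rangle.$$
For $y=v(s)$ we have $y_j=\mathsf N((Av)_j)$, so the first term is nonnegative. This gives (A.1). The path $s\mapsto v(s)$ joins $v$ to $v^+$ without lowering the energy below $E(v)$. ■

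Suppose $\mathbb T$ and $D$ are finite. Each choice $P=(\tau_{ij})$ of alignments gives a smooth function $E_P=\sum\varphi(\langle v_i,\tau_{ij}v_j\rangle)$. Call $E_0$ *regular* if it is not a critical value of any $E_P$. By Sard's theorem, regular levels are dense.

**Lemma A.2** *If $E_0$ is regular, then for small $\delta$ every path component of $\{E>E_0\}$ is invariant under the $\delta$-noisy iteration.*

**Proof** The admissible pairs $(v,v^+)$ with $E(v)\ge E_0$ form a compact set, since there are finitely many $P$. If $E(v^+)=E_0$, then (A.1) gives $v^+=v$, so $v$ is critical for the chosen $E_P$ at level $E_0$. This is excluded. Hence $E(v^+)-E_0$ has a positive lower bound. As $E$ is Lipschitz, small noise stays in the component of $v^+$. ■

## B OVERVIEW OF THEORETICAL ANALYSIS

**Nets.** Our traps are fine subdivisions of small labeled graphs. A *net* is a finite connected loopless multigraph on a vertex set $\mathcal I$, $|\mathcal I|\ge2$. Each edge $e$, oriented from $i$ to $j$, has a label $\tau_e\in\mathbb T$ and a coefficient $c_e>0$. For $x\in\mathbb S^{\mathcal I}$, set
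$$k_e(x)=\langle x_i,\tau_ex_j\rangle,\qquad \ell_e(x)=\arccos k_e(x),\qquad \Phi(x)=\sum_ec_e\ell_e(x)^2.\tag{B.1}$$
The *arc* of $e$ is the shorter great-circle arc from $x_i$ to $\tau_ex_j$. We give $\mathbb S^{\mathcal I}$ the metric $\max_i\|x_i-x_i'\|$.

**Pinned Nets.** For $\mathcal Z\subset\mathbb S^{\mathcal I}$ and $r>0$, let $B_r=\{x:\mathrm{dist}(x,\mathcal Z)\le r\}$. The net is *pinned* in $B_r$ if:

- **(P1)** $\inf\{\Phi(x):\mathrm{dist}(x,\mathcal Z)=r\}>\Phi_*:=\inf_{B_r}\Phi$.
- **(P2)** For some $\gamma>0$, all $x\in B_r$ satisfy $\gamma\le\ell_e(x)\le\pi-\gamma$, and every point $p$ on their arcs satisfies $\|\tau p-p\|\ge\gamma$ for all $\tau\ne I$.

Condition (P1) supplies an energy barrier. Condition (P2) prevents the layer from evading it by changing alignments.

**Comparison with a Quadratic Form.** On $[-1,1]$, the function $k\mapsto\ell^2=\arccos^2k$ has derivative $-2\ell/\sin\ell$. Its second derivative is
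$$\frac{2(\sin\ell-\ell\cos\ell)}{\sin^3\ell}\ge\frac23,$$
because $\int_0^\ell t\sin t\,dt\ge\int_0^\ell\sin^2t\cos t\,dt$. Given weights $w_e>0$ and a configuration $z$ with $0<\ell_e(z)<\pi$, we always choose $c_e=w_e\sin\ell_e(z)/\ell_e(z)$. Then, for every $x$,
$$\Phi(x)-\Phi(z)\ge2\sum_ew_e\big(k_e(z)-k_e(x)\big)+\frac13\sum_ec_e\big(k_e(x)-k_e(z)\big)^2.\tag{B.2}$$

## C PROOF OF COLLAPSE

**Proof of Theorem 2.1(a)** By Lemma C.1 below, all local maxima are consensus states. If a trap existed, $E$ would attain its maximum over the closure at a point of the trap. That point would be a local maximum below $E_{\max}$. So there is no trap.

Choose a regular level $E_0<E_{\max}$ such that $E>E_0$ implies $\max d(v_i,v_j)<\varepsilon$. For small $\delta$, Lemma A.2 shows that $\{E>E_0\}$ is absorbing.

Fix $E_1\in(E_0,E_{\max})$. The compact set $\{E\le E_1\}$ contains no local maximum. So from each of its points, moving tokens by at most $\delta/2$ can raise $E$ by a fixed positive amount. The layer never lowers $E$, and $E$ is Lipschitz. Hence, with probability bounded below, each noisy step either raises $E$ by a fixed amount or ends in $\{E>E_0\}$. A bounded run of such steps reaches the absorbing set, and such a run occurs almost surely. ■

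**Lemma C.1** *Under the hypotheses of Theorem 2.1(a), every local maximum of $E$ is a consensus state.*

**Proof** For a unit vector $\xi$, write $v=u\xi+v^\perp$ with $v^\perp\perp\xi$. Define
$$M_sv=J_s(v)\big[(\sinh s+u\cosh s)\xi+v^\perp\big],\qquad J_s(v)=(\cosh s+u\sinh s)^{-1}.$$
Expanding gives
$$1-\langle M_sv,M_sv'\rangle=(1-\langle v,v'\rangle)J_s(v)J_s(v').\tag{C.1}$$
If $\tau\xi=\xi$, then $\tau$ commutes with $M_s$ and preserves $J_s$. Suppose that $v$ is not a consensus, so that some edge has $\kappa_{ij}<1$.

*Three fixed vectors.* For $\xi\in F$, (C.1) gives
$$E(M_sv)=\sum\varphi\big(1-(1-\kappa_{ij})J_s(v_i)J_s(v_j)\big).$$
This is smooth in $s$, even where $E$ is not smooth. With $u_i=\langle v_i,\xi\rangle$,
$$J_s(v_i)J_s(v_j)=1-(u_i+u_j)s+(u_i^2+u_j^2+u_iu_j-1)s^2+O(s^3).$$
Sum the second derivatives at $s=0$ over three orthonormal $\xi\in F$, and let $a_i$ be the projection of $v_i$ onto their span. Since $\varphi''\ge0$, the sum is at least
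$$2\sum e^{\beta\kappa_{ij}}(1-\kappa_{ij})\big(3-\|a_i\|^2-\|a_j\|^2-\langle a_i,a_j\rangle\big).$$
The last factor is nonnegative, and it vanishes only if $v_i=v_j$. So the sum is positive, and $v$ is not a local maximum.

*A reflection.* Let $R$ be the normal subgroup generated by the reflections in $\mathbb T$, and let $C$ be a closed chamber of $R$. Every $R$-orbit meets $C$, and $\langle x,\sigma y\rangle\le\langle x,y\rangle$ for $x,y\in C$ and $\sigma\in R$ [13, §1.12]. Also $\mathbb T=R\,\mathbb T_C$, where $\mathbb T_C$ is the stabilizer of $C$.

Transform each token into $C$. Then each $\kappa_{ij}$ is attained in $\mathbb T_C$. Let $\xi$ be the normalized sum of the inward unit normals of $C$. It is fixed by $\mathbb T_C$, and $u_i\ge0$ for all $i$. By (C.1), for $s>0$,
$$1-\kappa(M_sv_i,M_sv_j)\le(1-\kappa_{ij})/\cosh^2s.$$
Hence $E(M_sv)>E(v)$. ■

## D PROOF OF CLUSTERING

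In this section $\mathcal C$ denotes the compact group of orthogonal maps that commute with the finite group $\mathbb T$.

**Proof Sketch** Lemma D.1 constructs a stable base net. We attach the templates to it by weak edges, which gives a pinned net. Lemma D.2 then turns this net into a mask with a trap.

**Proof of Theorem 2.1(b)** Take the net and configuration $z$ of Lemma D.1, and write $\Phi_0$ for its energy.

Perturb each template by less than $\varepsilon/3$ so that, for all $i$ and $\sigma\in\mathbb T$, the vectors $t_k$ and $\sigma z_i$ span a plane with no nonzero vector fixed by any $\tau\ne I$. Almost every perturbation works, because $z_i$ has trivial stabilizer and the fixed space of each such $\tau$ has codimension at least two.

The vectors $\sigma z_i$ span $\mathbb R^D$ and sum to zero, so we can write
$$t_k=\sum_{i,\sigma}w_{ki\sigma}\,\sigma z_i,\qquad w_{ki\sigma}>0.\tag{D.1}$$
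Add a vertex $k$ for each template, with an edge to $i$ labeled $\sigma$ for every pair $(i,\sigma)$. Let $\Phi_1(x,y)$ be the energy of these edges, with coefficients obtained from $w_{ki\sigma}$ at the configuration $(z,t)$. By (B.2) and (D.1),
$$\Phi_1(z,y)-\Phi_1(z,t)\ge\sum_k\|y_k-t_k\|^2.\tag{D.2}$$

Set $\Phi=\Phi_0+\lambda\Phi_1$ and $\mathcal Z=\mathcal C(z,t)$. By compactness, choose $r<\varepsilon/3$ so that (P2) and (D.3) hold on $B_r$. Let $L_1$ be a Lipschitz constant of $\Phi_1$, and put $r'=\min\{r/2,\,r^2/(2L_1)\}$. Suppose that $(x,y)$ is at distance $r$ from $\mathcal Z$.

- If $\mathrm{dist}(x,\mathcal Cz)\ge r'$, then $\Phi(x,y)-\Phi(z,t)\ge c\,r'^2-\lambda\max\Phi_1$, which is positive for small $\lambda$.
- Otherwise $x$ is within $r'$ of some $Qz$, and so $\|y_k-Qt_k\|\ge r$ for some $k$. By (D.2) and (D.3), $\Phi(x,y)-\Phi(z,t)\ge\lambda r^2/2$.

Thus (P1) holds. Apply Lemma D.2 with $n_k-1$ leaves at vertex $k$, and let $C_k$ consist of that vertex and its leaves. The resulting mask holds the classes. Raising the level slightly to a regular one and applying Lemma A.2 gives the claim about noise.

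Finally, suppose $F=\{0\}$. Choose a finite $\varepsilon/3$-dense set of generic template tuples. Since $\sum_\sigma\sigma z_i=0$, adding the same positive number to all $w_{ki\sigma}$ with given $k,i$ preserves (D.1). So we can make the total coefficient between $k$ and $i$ equal to a single number $T$, for all $k,i$ and all tuples. Choose a common $\lambda$.

Small changes of the coefficients preserve (P1). Round them to positive multiples of $T/M$, for $M$ large, keeping each total. Then split each edge into parallel edges of coefficient $\lambda T/M$. The resulting nets differ only in their labels. For a common large $N$, Lemma D.2 gives the same mask for all of them. ■

### D.1 A Stable Base Net

**Lemma D.1** *Suppose $D\ge2$, $\mathbb T$ is finite with no reflection, and $\dim F\le2$. There are a net, a configuration $z$ and $c>0$ with the following properties. All $\ell_e(z)$ lie in $(0,\pi)$, and all points on the arcs have trivial stabilizer. The vectors $\sigma z_i$ span $\mathbb R^D$ and sum to zero. Near $\mathcal Cz$,*
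$$\Phi(x)-\Phi(z)\ge c\,\mathrm{dist}(x,\mathcal Cz)^2.\tag{D.3}$$

**Proof** We build a product graph, with one factor in $F^\perp$ and one in $F$. Inner products of functions and variances are taken with respect to uniform probability measures.

*The factor in $F^\perp$.* Let $m=\dim F^\perp$. If $m>0$, every $\tau\ne I$ has a fixed space of codimension at least two in $F^\perp$. So for generic orthonormal bases $(e_a^1)$ and $(e_a^2)$ of $F^\perp$, each pair $e_a^1,\sigma e_b^2$ spans a plane with no nonzero vector fixed by any $\tau\ne I$.

Let $Y_s$ be the indexed family $(\sigma e_a^s)_{\sigma,a}$, and let $Y=Y_1\sqcup Y_2$. Each $Y_s$ has mean zero and second moment $I/m$. For functions on $Y$, define
$$(\mathsf T\psi)(y)=\mathbb E_{y'}\big[(1+\tfrac12\langle y,y'\rangle)\psi(y')\big],\qquad L_Y=\frac{I-\mathsf T}{1-1/(2m)},$$
where $y'$ is uniform on the side opposite to $y$.

The operator $\mathsf T$ has eigenvalues $\pm1$ on functions constant on each side, and $\pm1/(2m)$ on functions linear on each side. It vanishes on their orthogonal complement. So $L_Y$ is a graph Laplacian with eigenvalue $0$ on constants and eigenvalue $1$ on the functions $y\mapsto\langle b,y\rangle$. All its other eigenvalues exceed $1$. If $m=0$, take $Y=\{0\}$ and $L_Y=0$.

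*The factor in $F$.* Define a set $U\subset F$ and a Laplacian $L_U$ as follows.

- If $F=\{0\}$, take $U=\{0\}$ and $L_U=0$.
- If $\dim F=1$, take the two unit vectors, with $L_U\psi(u)=\frac12(\psi(u)-\psi(-u))$. The eigenvalues are $0,1$.
- If $\dim F=2$, identify $F$ with $\mathbb C$, and take the sixth roots of unity with the cycle Laplacian. Its eigenvalues on $u^0,u^{\pm1},u^{\pm2},u^3$ are $0,1,3,4$.

*The product.* On $U\times Y$, set
$$L=L_U+L_Y,\qquad z(u,y)=u\cos\alpha+y\sin\alpha.$$
Take $\tan\alpha=1/3$, except that $\alpha=\pi/2$ if $F=\{0\}$ and $\alpha=0$ if $m=0$. Then $z$ takes values in $\mathbb S$, and $Lz=z$. Its values span $\mathbb R^D$ and sum to zero.

The group acts freely on the product graph, and no edge joins two vertices of one orbit. The quotient is a net, whose configurations are the equivariant maps $x:U\times Y\to\mathbb S$. For suitable $w_e>0$,
$$\langle x,Lx\rangle=\sum_ew_e\big(2-2k_e(x)\big).$$
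No edge has equal or antipodal endpoints. When $m>0$, the $F^\perp$ component of any point on an arc is a nonzero combination of some $y\in Y_1$ and $y'\in Y_2$. So its stabilizer is trivial.

Since $Lz=z$ and $\langle x,x\rangle=1$, the right side of (B.2) equals
$$\Psi(x)=\langle x-z,(L-I)(x-z)\rangle+\tfrac13\sum_ec_e\big(k_e(x)-k_e(z)\big)^2.$$
This function is smooth and $\mathcal C$-invariant, and it vanishes at $z$ together with its gradient. It suffices to show that its Hessian is nonnegative, with kernel tangent to $\mathcal Cz$.

*Nonnegativity.* Let $\zeta=\eta+\nu$ be an equivariant tangent field, with $\eta\in F$ and $\nu\in F^\perp$. Then
$$\langle\zeta,(L-I)\zeta\rangle=\langle\nu,(L_Y-I)\nu\rangle+\langle\eta,L_Y\eta\rangle+\langle\nu,L_U\nu\rangle+\langle\eta,(L_U-I)\eta\rangle.\tag{D.4}$$
For each $u$, the mean of $\nu(u,\cdot)$ is fixed by $\mathbb T$, so it is zero. Thus the first term is nonnegative. The second is also nonnegative. The third is at least $\mathbb E_y\mathrm{Var}_u\nu$.

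For the fourth, put $\rho=\langle\eta,u\rangle$. We claim that, for each $y$,
$$\langle\eta,(L_U-I)\eta\rangle_U\ge-4\,\mathrm{Var}_u\rho.\tag{D.5}$$
If $\dim F=1$, the left side equals $-\|\mathbb E_u\eta\|^2=-\mathrm{Var}_u\rho$. If $\dim F=2$, expand $\eta=\sum_{k\bmod6}\eta_ku^k$. The left side is at least $2|\eta_2|^2-|\eta_0|^2$. The coefficient of $u^{-1}$ in the real function $\rho$ is $(\eta_0+\bar\eta_2)/2$, so $\mathrm{Var}_u\rho\ge\frac12|\eta_0+\bar\eta_2|^2$. Now (D.5) follows from $|\eta_0|^2\le2|\eta_0+\bar\eta_2|^2+2|\eta_2|^2$.

If $F\ne\{0\}$, tangency gives $\rho=-\tan\alpha\,\langle\nu,y\rangle$, and so $\mathrm{Var}_u\rho\le\frac19\mathrm{Var}_u\nu$. The last two terms of (D.4) therefore sum to at least $\frac59\mathbb E_y\mathrm{Var}_u\nu$. If $F=\{0\}$, both vanish.

*The kernel.* Suppose that (D.4) vanishes and that $\zeta$ preserves every $k_e$ to first order. Then $\eta$ depends only on $u$, and $\nu=\sin\alpha\,Ay$ for a linear map $A$ of $F^\perp$ that commutes with $\mathbb T$. If $m>0$, the edges of the $Y$ factor give
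$$2\cos\alpha\,\rho(u)+\sin^2\alpha\,\langle(A+A^*)y,y'\rangle=0\qquad(y\in Y_1,\ y'\in Y_2).$$
Averaging over $y'$ gives $\rho=0$, and then $A+A^*=0$. If $m=0$, then $\rho=0$ by tangency.

Hence $\eta=0$ when $\dim F\le1$. When $\dim F=2$, we have $\eta(u)=\mathrm i\theta(u)u$ with $\theta$ real, and the hexagon edges force $\theta$ to be constant. In all cases $\zeta=Bz$, where $B$ is skew-symmetric and commutes with $\mathbb T$. So $\zeta$ is tangent to $\mathcal Cz$. ■

### D.2 From Nets to Masks

The next lemma holds for any $H$ and $\mathbb T$.

**Lemma D.2 (Subdivision)** *Consider a net pinned in $B_r$. Replace each edge $e$ by a path with $m_e=\lceil N/c_e\rceil$ edges, and attach a fixed number of leaves to each original vertex. For all large $N$, this mask has a trap on which:*

1. *The original vertices form a configuration in $B_r$, and each leaf is within $O(N^{-1/2})$ of its vertex.*
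2. *Along every trajectory, the distance from each leaf to its vertex tends to zero.*
3. *Optimal alignments exist and are unique, and (2.1) is the normalized invariant mean, up to a transformation.*

**Proof** Write the path of $e$ as $p_0=x_i,\ p_1,\dots,p_{m_e}=\tau_ex_j$. This prescribes alignments $P$, equal to the identity except on the last edge of each path. Let $s_a$ be the angle across the mask edge $a$ under $P$, and set
$$\mathcal L=2Ne^{-\beta}(E_{\max}-E_P),\qquad\mathcal U=\{x\in B_r,\ \mathcal L<\Phi_*+\epsilon\}.$$
Here $\epsilon>0$ is small and is chosen before $N$. We have $\varphi(1)-\varphi(\cos s)=\frac12e^\beta s^2(1+O(s^2))$, and the left side increases on $[0,\pi]$. So on $\mathcal U$,
$$s_a=O(N^{-1/2}),\qquad\mathcal L=(1+O(N^{-1}))\,N\sum_as_a^2.$$

Put $\Lambda_e=m_e\sum_{a\in e}s_a^2$. By Cauchy–Schwarz, the path of $e$ has length at most $\sqrt{\Lambda_e}$, so $\Lambda_e\ge\ell_e^2$. For large $N$,
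$$\Phi_*\le\Phi(x)\le\sum_ec_e\Lambda_e\le\Phi_*+2\epsilon.\tag{D.6}$$
For small $\epsilon$, (P1) now gives $\mathrm{dist}(x,\mathcal Z)<r$. Thus $\mathcal U$ is open.

By (D.6), the path of $e$ has length at most $\ell_e+\sqrt{2\epsilon/c_e}$. Since $\ell_e\le\pi-\gamma$, each $p_t$ lies within $\gamma/8$ of the arc once $\epsilon$ is small. This step is uniform in the dimension: it involves only three points at a time, so it follows from compactness of the two-sphere.

By (P2), every token, including the leaves, is now moved at least $\gamma/2$ by every $\tau\ne I$. Adjacent tokens are $O(N^{-1/2})$ apart under $P$. So for large $N$, $P$ is the unique optimal alignment, and $E=E_P$ on $\mathcal U$ and its closure.

It follows that $\mathcal U$ is open and relatively closed in $\{E>E_0\}$, where $E_0=E_{\max}-e^\beta(\Phi_*+\epsilon)/(2N)$. To see that it is nonempty, take $x\in B_r$ with $\Phi(x)<\Phi_*+\epsilon/2$. Space the path tokens equally along the arcs, and place the leaves at their vertices. Then $\mathcal L\to\Phi(x)$ as $N\to\infty$. Finally, $\mathcal L\ge\frac12\gamma^2\sum_ec_e$ on $\mathcal U$. So every path component of $\mathcal U$ is a trap satisfying item 1.

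By (A.1), the displacements between successive layers tend to zero. The displacement of a leaf is at least a constant times the sine of its angle to its vertex. This proves item 2.

The invariant mean for token $j$ minimizes $\sum_i\omega_i\,d^2(\mu,v_i)$ over $\mu\in H$, where $\omega_i=(\mathbf 1_{i=j}+hW_{ij})/(1+h)$. This objective is $O(N^{-1})$ at $v_j$, and $\omega_j>1/2$. So any $\mu$ that does as well lies, after a transformation, within $O(N^{-1/2})$ of $v_j$. There the closest copy of each $v_i$ is $\tau_{ji}v_i$. The minimizer is therefore $\sum_i\omega_i\tau_{ji}v_i$, which proves item 3. ■

## E PROOF FOR INFINITE IMAGES

### E.1 Almost Invariant Images

**Lemma E.1** *Suppose that, for every finite $\Sigma\subset\mathbb T$, there are unit vectors $\xi_m$ tending weakly to zero with $\|\tau\xi_m-\xi_m\|\to0$ for $\tau\in\Sigma$. Then no mask has a trap or a local maximum other than consensus.*

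**Proof** Given $v$ and $\epsilon>0$, let $\Sigma$ contain alignments within $\epsilon$ of optimal for all edges. Set $v_i(t)=\mathsf N(v_i\cos t+\xi_m\sin t)$. For large $m$, uniformly in $t\in[0,\pi/2]$,
$$\kappa(v_i(t),v_j(t))\ge\kappa_{ij}+(1-\kappa_{ij})\sin^2t-2\epsilon.$$
This path ends at consensus and loses arbitrarily little energy, so $v$ lies in no trap. If $v$ is not a consensus, fixing a small $t$ and then taking $\epsilon$ small shows that it is not a local maximum. ■

**Proof of Theorem 2.2(a)** Let $f_R(u)=|u|^{-1}\mathbf 1_{\{R<|u|<R^2\}}$, so that $\|f_R\|^2=2\pi\log R$. For a fixed orthogonal map, dilation or translation $\tau$, the norm $\|\tau f_R-f_R\|$ stays bounded as $R\to\infty$. The same then holds for any fixed similarity. The supports escape to infinity, so Lemma E.1 applies to $\mathsf N(f_R)$. ■

### E.2 Affine Maps of the Pixel Lattice

**Proof of Theorem 2.2(b)** If $\Gamma$ is amenable, so is $\mathbb T$. There are then finite sets $A_m\subset\mathbb Z^2$ with $|\tau A_m\triangle A_m|/|A_m|\to0$ for each $\tau\in\mathbb T$. Taking $\tau$ to be a nonzero translation shows that $|A_m|\to\infty$. Lemma E.1 applies to the normalized indicators.

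Suppose that $\Gamma$ is not amenable. The stabilizer in $\Gamma$ of a nonzero pixel is amenable, so the representation on $\ell^2(\mathbb Z^2\setminus\{0\})$ is weakly contained in the regular one. By Kesten's criterion [14; 15, Appendices F–G], some finitely supported probability measure on $\Gamma$ averages to an operator of norm less than one on this space. Let $\delta_0$ be the image supported at the origin. Taking convolution powers gives, for any $\epsilon>0$, a finitely supported probability measure $\mu$ with
$$\Big\|\sum_\sigma\mu(\sigma)\,\sigma-\delta_0\delta_0^*\Big\|<\epsilon.\tag{E.1}$$

Choose a large finite set $S\subset\mathbb Z^2$ containing six points with no three collinear. Choose $z_0,\dots,z_K$ supported on $S$, by normalizing vectors whose entries on $S$ are positive and jointly algebraically independent. Arrange that $\|z_k-t_k\|<\varepsilon/3$ for $k\ge1$.

Let $\mathcal Z=\{z\}$. By Lemma E.2 below, there is $r<\min\{1,\varepsilon/3\}$ such that (P2) holds on $B_r$ for every net whose edges run from vertex $0$ to vertices $k\ge1$, whatever the labels. Indeed, the arcs move by $O(r)$ on $B_r$.

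Let $T_p$ denote translation by $p$. For $p,q\in S$ and $\sigma\in\mathrm{supp}\,\mu$, join $0$ to $k$ by an edge with label $T_p\sigma T_{-q}$ and weight $z_0(p)z_k(q)\mu(\sigma)$. By (E.1), the sum of $w_e\tau_e$ over these edges is within $\epsilon|S|$ of $z_0z_k^*$ in operator norm. So (B.2) gives
$$\Phi(x)-\Phi(z)\ge2\sum_{k=1}^K\big(1-\langle x_0,z_0\rangle\langle x_k,z_k\rangle\big)-4K\epsilon|S|.$$
At distance $r$ from $z$, all the inner products lie in $[0,1]$, and one equals $1-r^2/2$. The right side is then at least $r^2-4K\epsilon|S|$, which is positive for small $\epsilon$. So the net is pinned. Lemma D.2, with $n_k-1$ leaves at vertex $k$, completes the proof. ■

**Lemma E.2** *There is $\gamma>0$ such that, for all $k\ge1$ and $\sigma\in\mathbb T$, the angle between $z_0$ and $\sigma z_k$ lies in $[\gamma,\pi/2]$, and every point $p$ on the arc between them satisfies $\|\tau p-p\|\ge\gamma$ for all $\tau\ne I$.*

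**Proof** The supports are finite, so $\langle z_i,\sigma z_j\rangle$ takes only finitely many values as $\sigma$ varies. For $i=0$ and $j=k$ these values lie in $[0,1)$, which gives the angle bound.

Write $p=az_0+b\,\sigma z_k$ with $a,b\ge0$. As $\sigma$ and $\tau$ vary, only finitely many arcs of pairs $(a,b)$ and functions $(a,b)\mapsto\|\tau p-p\|$ occur. By compactness, it suffices to rule out $\tau p=p$.

If $a=0$ or $b=0$, the nonzero entries of $p$ are distinct. Then $\tau p=p$ forces $\tau$ to fix three noncollinear pixels, so $\tau=I$.

Now let $a,b>0$, and suppose $\tau p=p$ with $\tau\ne I$. Then $\tau$ permutes the support of $p$ and moves at least four of the six chosen points. So the support contains two disjoint pairs of pixels, on each of which $p$ is constant. Let $A_l$ and $B_l$ be the differences of $z_0$ and of $\sigma z_k$ across pair $l$. Then $aA_l+bB_l=0$ for $l=1,2$.

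For each $l$, at least one of $A_l,B_l$ is nonzero, and hence both are. We obtain $A_1B_2=A_2B_1$. The four factors are nonzero linear forms in disjoint sets of entries, so this contradicts algebraic independence. ■

## F CLUSTERS WITHOUT A MASK

**Proposition F.1** *Let $\mathbb T$ be the cyclic shifts of mean-zero signals of length $M\ge3$, and put $\theta=2\pi/(3M)$. If $\beta\sin^2\theta<\cos\theta$, then three tokens that all attend to one another have a trap.*

**Proof** Let $\sigma$ be the unit shift. Every mean-zero unit signal makes an angle of at least $3\theta$ with its shift. Equality holds exactly in the plane of lowest-frequency sinusoids.

Let $\mathcal Z$ be the compact set of triples for which $v_0,v_1,v_2,\sigma v_0$ lie consecutively at angles $\theta$ in this plane. On $\mathcal Z$ the optimal alignments are unique. So near $\mathcal Z$ we have $E=\sum_{a=1}^3\varphi(\cos\theta_a)$, where the $\theta_a$ are the three consecutive angles.

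The triangle inequality gives $\sum_a\theta_a\ge3\theta$. By hypothesis, $\varphi\circ\cos$ is decreasing and strictly concave near $\theta$. Hence $E\le3\varphi(\cos\theta)$ near $\mathcal Z$, with equality only on $\mathcal Z$. A level slightly below this value gives a trap. ■

## REFERENCES

1. *Invariant Attention: Provable Clustering Under Transformations.* Manuscript. See Theorems D.1 and E.1 and footnote 4.
2. B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on transformers. *Bull. Amer. Math. Soc.*, 2025.
3. J. Markdahl, J. Thunberg, J. Gonçalves. Almost global consensus on the $n$-sphere. *IEEE Trans. Automat. Control*, 2018.
4. C. Criscitiello, Q. Rebjock, A. D. McRae, N. Boumal. Synchronization on circles and spheres with nonlinear interactions. arXiv:2405.18273.
5. Y. Polyanskiy, P. Rigollet, A. Yao. Synchronization of mean-field models on the circle. arXiv:2507.22857.
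6. D. Wiley, S. Strogatz, M. Girvan. The size of the sync basin. *Chaos*, 2006.
7. J. Markdahl. Synchronization on Riemannian manifolds: multiply connected implies multistable. arXiv:1906.07452.
8. T. Kajigaya. Nonexistence of stable discrete maps into some homogeneous spaces of nonnegative curvature. arXiv:2306.14098.
9. J. Yi. Attention can hold tokens apart: stable clusters beyond the value spectrum in causal self-attention. arXiv:2611.39030.
10. J. Cahill, J. Iverson, D. Mixon, D. Packer. Group-invariant max filtering. *Found. Comput. Math.*, 2025.
11. H. B. Lawson, J. Simons. On stable currents and their application to global problems in real and complex geometry. *Ann. of Math.*, 1973.
12. R. Connelly. Rigidity and energy. *Invent. Math.*, 1982.
13. J. Humphreys. *Reflection Groups and Coxeter Groups.* Cambridge University Press, 1990.
14. H. Kesten. Full Banach mean values on countable groups. *Math. Scand.*, 1959.
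15. B. Bekka, P. de la Harpe, A. Valette. *Kazhdan's Property (T).* Cambridge University Press, 2008.
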